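\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}[theorem]{Result}

\begin{document}

\title{\textbf{Optimal certification of local quantum Hamiltonians\\ on noisy devices}}
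\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a noisy $n$-qubit device must evolve before its $k$-local Hamiltonian can be certified, for constant $k$. Every qubit suffers Markovian noise at rate at most $\gamma$, and an error $\eps$ in normalized Frobenius norm must be detected. We prove three results.\\

\textbf{Certification under noise.} Total evolution time
\[
O\left(\frac1\eps+\frac{(n\gamma)^{1/3}}{\eps^{4/3}}+\frac{\sqrt n\,\gamma}{\eps^2}\right)
\]
suffices. The noise may combine unknown single-qubit noise, unknown correlated Pauli noise, and any known local noise. The algorithm is tolerant and efficient, and it uses no ancillas. The optimal noiseless algorithm of Bluhm et al.\ works only while $n\gamma=O(\eps)$, that is, while a whole experiment can pass without an error.\\

\textbf{A matching lower bound.} All three terms are necessary, for every target Hamiltonian, even for adaptive algorithms with unlimited noiseless memory and error correction. Thus a regime with exponent $4/3$ separates the Heisenberg limit from the standard quantum limit. The proof rests on a new second-order bound for noisy quantum sensing.\\

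\textbf{Certification of many-body terms.} If each error acts on at most $\ell$ qubits, the terms of weight larger than $2\ell$ can be certified in time $O(1/\eps)$, independently of both $n$ and $\gamma$.
\end{abstract}

\section{Introduction}

Hamiltonian certification asks whether a device implements a prescribed Hamiltonian $H_0$ or one that is $\eps$-far from it \cite{GJW25}. Bluhm, Caro, Escudero Guti\'errez, Lee, Oufkir, Rouz\'e, and Shin \cite{BCE26} settled this problem for local Hamiltonians of closed systems. The optimal total evolution time is $\Theta(1/\eps)$, whatever the number $n$ of qubits. This independence of $n$ is what makes certification attractive for large devices.

Large devices, however, are not closed systems. If each qubit decoheres at rate $\gamma$, an experiment of duration $1/\eps$ suffers about $n\gamma/\eps$ errors. The test of \cite{BCE26} checks that the evolution, with $H_0$ undone, is close to the identity on all qubits at once. It therefore rejects a device with exactly the right Hamiltonian once $n\gamma\gg\eps$. For fixed qubit quality and fixed accuracy, this happens on every sufficiently large device. One can fall back on learning the whole generator, but that is the cost certification was meant to avoid. This leads to our question:
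\begin{quote}
\centering\emph{How much evolution time does it take to certify a local Hamiltonian\\ when every qubit is noisy?}
\end{quote}

We answer it up to constant factors, simultaneously in $n$, $\gamma$ and $\eps$. Experience with single-parameter metrology suggests a direct crossover from Heisenberg scaling $1/\eps$ to the standard quantum limit $1/\eps^2$. For certification there is a third regime between the two, with scaling $1/\eps^{4/3}$, and it covers a range of accuracies that widens polynomially with $n$.

\subsection{Results and Technical Overview}

The device evolves under a Lindbladian
\begin{equation}\label{eq:lind}
\cL(\rho)=-\ii[H,\rho]+\cD(\rho),\qquad
\cD(\rho)=\sum_\alpha\Big(L_\alpha\rho L_\alpha^\dagger-\tfrac12\{L_\alpha^\dagger L_\alpha,\rho\}\Big).
\end{equation}
Here $H$ is traceless and $k$-local, each jump operator $L_\alpha$ acts on at most $k$ qubits, and the jumps touching any one qubit have total rate at most $\gamma$. We assume no geometry, sparsity or degree bound. We call the noise \emph{standard} if each $L_\alpha$ is a traceless single-qubit operator, a multiple of a Pauli string, or known in advance. For the first two kinds, the algorithm knows neither the operators nor their rates. Uncalibrated dephasing, amplitude damping, depolarization and Pauli crosstalk are all standard.

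An algorithm interleaves the channels $e^{t\cL}$ with its own operations. These are instantaneous and noiseless, as in \cite{BCE26} and in the fast-control model of metrology \cite{SSKD17,DCS17,ZZPJ18}. Put
\begin{equation}\label{eq:Tstar}
T^*=\frac1\eps+\frac{(n\gamma)^{1/3}}{\eps^{4/3}}+\frac{\sqrt n\,\gamma}{\eps^2}.
\end{equation}

\subsubsection{Certification under noise}

Our first result is an algorithm (Theorem~\ref{thm:upper} is the formal version).

\begin{result}\label{res:upper}
For every constant $k$ there is $c>0$ such that, under standard noise, one can decide whether $\norm{H-H_0}_F\le c\eps$ or $\norm{H-H_0}_F\ge\eps$ with total evolution time $O(T^*)$. The same holds under completely arbitrary unknown local noise if $\sqrt n\,\gamma\le c\eps$.
\end{result}

The last condition is necessary up to the constant, because arbitrary jump operators can imitate a Hamiltonian of norm $\sqrt n\gamma/2$ exactly (Proposition~\ref{prop:gauge}). The three regimes of $T^*$ are as follows.
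\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
accuracy & optimal evolution time & errors during the test\\\hline
$\eps\ge n\gamma$ & $1/\eps$ & $O(1)$\\
$n^{1/4}\gamma\le\eps\le n\gamma$ & $(n\gamma)^{1/3}/\eps^{4/3}$ & from about $1$ to about $n$\\
$\eps\le n^{1/4}\gamma$ & $\sqrt n\,\gamma/\eps^2$ & $\Omega(n)$
\end{tabular}
\end{center}
In particular, within one single-qubit coherence time $1/\gamma$ we can certify to accuracy $O(n^{1/4}\gamma)$, whereas the noiseless test stops working at accuracy $n\gamma$.

\paragraph{The algorithm.} We split the qubits into $m$ blocks and prepare a random cat state in each block. Repeated majority voting removes bit flips and turns the dynamics into a diagonal channel on $m$ logical qubits. Each logical qubit stays coherent for a time $t\approx m/(n\gamma)$. A Ramsey measurement then returns $m$ bits. They are unbiased if $H=H_0$, whatever the standard noise is. If $H$ is $\eps$-far from $H_0$, their mean vector should have squared length about $t^2\eps^2$. Detecting such a mean takes about $1+\sqrt m/(t\eps)^2$ samples, so the total time is roughly
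\[
\frac{m}{n\gamma}+\frac{n\gamma}{\sqrt m\,\eps^2}.
\]
The best choice is $m\approx(n\gamma/\eps)^{4/3}$. The constraints $m\ge1$ and $m\le n$ produce the two outer regimes.

Two obstacles stand between this outline and a proof. First, both the Hamiltonian and the noise couple the blocks, and we evolve for times far beyond $1/\eps$. We control the resulting correlations by applying the Bonami Lemma to one or two blocks at a time. Second, the error may be concentrated on a few blocks, whose phases then wrap around. We catch those blocks with shorter experiments and a statistic of degree six. Summing over time scales gives a single estimator of $\norm{H-H_0}_F^2$, accurate up to constant factors and with no logarithmic overhead.

\subsubsection{A matching lower bound}

No algorithm does better (Theorem~\ref{thm:lower}).

\begin{result}\label{res:lower}
Suppose that every qubit dephases at the known rate $\gamma$. For every target $H_0$, distinguishing $H=H_0$ from $\norm{H-H_0}_F\ge\eps$ requires total evolution time $\Omega(T^*)$. This holds for adaptive algorithms with unlimited noiseless ancillas, even if $H-H_0$ is promised to be $1$-local.
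\end{result}

Take $H=H_0+\sum_ih_iZ_i$ with a Gaussian vector $h$, and let $F(h)$ be the rejection probability of an algorithm with evolution time $T$. The average over $h$ cancels first-order effects, which are what Fisher information bounds control. What remains is the Laplacian of $F$. We prove
\[
|\nabla^2F|\le\min\Big\{2\sqrt{nT^3/\gamma},\ \sqrt n\,T/\gamma\Big\}.
\]
The second bound is classical: it holds even if the algorithm sees the fluctuating field that causes the dephasing. The first is the new one, and it yields the exponent $4/3$. To obtain it, we write the Laplacian as a sum of derivatives at pairs of times, and integrate the \emph{later} derivative by parts against the noise. The earlier derivative is generated by an operator that, by causality, cannot depend on that noise. The sum becomes an operator-valued martingale, whose size grows as $\sqrt n$ however the algorithm entangles the qubits.

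\subsubsection{Certifying many-body terms}

The cost of noise comes entirely from terms of low weight. Write $A^{>r}$ for the part of $A$ spanned by Pauli strings of weight larger than $r$ (see Theorem~\ref{thm:many}).

\begin{result}\label{res:many}
Suppose that the jump operators are arbitrary and unknown, but act on at most $\ell$ qubits each. Then one can decide whether $\norm{(H-H_0)^{>2\ell}}_F$ is at most $c\eps$ or at least $\eps$ with $2\ell+1$ ancillas and total evolution time $O(1/\eps)$, independently of $n$ and $\gamma$.
\end{result}

The proof uses a random code whose logical frequency is a discrete derivative of order $2\ell+1$ of the energy. This derivative vanishes on products of two errors, but it retains a constant fraction of the norm of the higher terms.

\subsection{Related work}

\paragraph{Hamiltonian certification.} The problem was introduced in \cite{GJW25}. The case $\gamma=0$ of Results~\ref{res:upper} and~\ref{res:lower} is the main theorem of \cite{BCE26}, which subsumes \cite{LS25}. We take the use of hypercontractivity from these works. Passing to a random Pauli basis appears in \cite{LS25}, and Shin and Tong \cite{ST26} certify through energy differences of random product states. Without locality, Heisenberg scaling fails even for closed systems \cite{ELZ26,ACC26}. All of these works treat unitary dynamics.

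\paragraph{Open systems.} Local Lindbladians can be learned coefficient by coefficient \cite{ACG26,MBSR26}. Turning such guarantees into a Frobenius-norm test gives time $\mathrm{poly}(n)/\eps^2$. The works \cite{Cai26,BCS26} test the amount of dissipation, which is complementary to testing the Hamiltonian in spite of it. Discrimination between two known Lindbladians is studied in \cite{SLPH26}. Romanov et al.\ \cite{RIG26} use error correction to learn the Hamiltonian terms that the noise does not mask, in time about $M^2/\eps$ for $M$-sparse generators. Result~\ref{res:many} is a certification counterpart whose evolution time does not depend on the number of terms.

\paragraph{Noisy metrology.} Dephasing destroys Heisenberg scaling in parameter estimation \cite{HMP97,DKG12}. Error correction restores it exactly when the signal lies outside the Lindblad span \cite{DCS17,ZZPJ18}, and this principle underlies Result~\ref{res:many}. Protecting a cat state with a repetition code goes back to \cite{KLSL14,DSFK14}, and dividing a sensor into cat states of moderate size is a familiar idea. Limits on sensing stochastic signals with fast control appear in \cite{GHH25}. To our knowledge, neither the bound $\sqrt{nT^3/\gamma}$ nor the resulting intermediate regime was known.

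\paragraph{Classical signal detection.} Detecting a mean of length $\mu$ in $m$-dimensional Gaussian noise takes about $\sqrt m/\mu^2$ samples, as shown by a quadratic statistic and a mixture lower bound \cite{IS03}. The third term of $T^*$ reflects this fact. Its lower bound combines that argument with the classical simulation of noise used in \cite{DKG12}.

\subsection{Discussion and open problems}

Under dephasing, certification in time $O(1/\eps)$ is possible exactly when $n\gamma=O(\eps)$, and no error correction extends this range. Beyond it, the loss is gradual: up to the single-qubit coherence time, the best accuracy is worse than $1/T$ only by the fourth root of the number of errors. We leave three questions open.

\paragraph{Unknown correlated non-Pauli noise.} If all jump operators are traceless, then $H$ is determined by $\cL$ even when $\eps\ll\sqrt n\gamma$. Is $O(T^*)$ achievable in that range for noise that is not standard?

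\paragraph{Imperfect control.} Our lower bound also applies to slow or faulty controls, but our algorithms use fast and perfect ones. What is the optimal evolution time when the controls are as noisy as the device?

\paragraph{Benign noise.} The lower bound applies to any noise that contains dephasing. Pure amplitude damping and heralded erasure do not, and they may allow a better dependence on $n$.

\section{Preliminaries}

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $k$. The constants in $O(\cdot)$ may also depend on $k$. For $A=\sum_Pa_PP$ expanded in Pauli strings,
\[
\norm A_F^2=2^{-n}\Tr[A^\dagger A]=\sum_P|a_P|^2.
\]
The weight of $P$ is the size of its support, and $A$ is $k$-local if only strings of weight at most $k$ occur. For a random variable $V$ we write $\norm V_p=(\E|V|^p)^{1/p}$.

\subsection{Access via noisy dynamics}

The Hamiltonians $H$ and $H_0$ are traceless and $k$-local, and $\Delta H=H-H_0=\sum_Pd_PP$. A bound $\norm H_F,\norm{H_0}_F\le\Lambda$ is known. It affects the number of queries but not the evolution time. Each $L_\alpha$ in \eqref{eq:lind} acts on a nonempty set $S_\alpha$ of at most $k$ qubits. With $r_\alpha=\norm{L_\alpha}_{\op}^2$, we assume
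\begin{equation}\label{eq:rate}
\sum_{\alpha:\,i\in S_\alpha}r_\alpha\le\gamma\qquad\text{for every }i\in[n],
\end{equation}
where $\gamma$ is known. In particular, $\norm{\cL}_\diamond\lesssim n^{k/2}\Lambda+n\gamma$.

An algorithm applies finitely many queries $e^{t\cL}$, with $t\ge0$. Between queries it applies arbitrary channels and finite-outcome measurements to the device and to a noiseless ancilla. Operations and durations may depend on earlier outcomes and on classical randomness. The \emph{total evolution time} is the largest possible sum of the durations.

\begin{lemma}[Fast error correction]\label{lem:fast}
Let $\cR$ be a channel whose outputs are supported on a subspace $\mathcal C$ and which fixes all operators on $\mathcal C$. On such operators, $(\cR e^{t\cL/N})^N$ is within $O(t^2\norm\cL_\diamond^2/N)$ of $e^{t\cR\cL}$ in diamond norm, for $N\ge t\norm\cL_\diamond$.
\end{lemma}
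\begin{proof}
On operators on $\mathcal C$, both $\cR e^{\tau\cL}$ and $e^{\tau\cR\cL}$ equal $\mathrm{id}+\tau\cR\cL+O(\tau^2\norm\cL_\diamond^2)$. Hence $e^{t\cR\cL}$ is the limit of $(\cR e^{t\cL/N})^N$, so it is a channel for every $t\ge0$. A telescoping sum gives the bound.
\end{proof}

\subsection{Probabilistic inequalities}

\begin{lemma}[Bonami \cite{Bon70}]\label{lem:bonami}
If $g:\{\pm1\}^n\to\mathbb R$ has degree at most $k$ and $p\ge2$, then $\norm g_p\le(p-1)^{k/2}\norm g_2$ under the uniform distribution.
\end{lemma}

\begin{lemma}[Paley--Zygmund]\label{lem:pz}
If $V$ is real and $\E V>0$, then $\Pr[V\ge\E V/2]\ge(\E V)^2/(4\E V^2)$.
\end{lemma}

Here $V$ need not be nonnegative, since $\E V\le\E V/2+\norm V_2\Pr[V\ge\E V/2]^{1/2}$ in any case.

\section{Hamiltonian certification under noise}

We assume $n\ge4k+2$. Smaller systems can be padded with idle qubits. Fix an integer $1\le m\le n/(4k+2)$, and partition $[n]$ into blocks $B_1,\dots,B_m$ with $4k+2\le|B_a|\le2n/m$.

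\paragraph{A random code.} A \emph{design} $\omega=(W,x,G)$ consists of the following independent uniform choices: a Pauli basis $W\in\{X,Y,Z\}^n$, a string $x\in\{\pm1\}^n$, and subsets $G_a\subseteq B_a$ of size $\lfloor|B_a|/2\rfloor\ge2k+1$.

For $y\in\{\pm1\}^n$, let $\ket y$ be the product state with $W_i\ket y=y_i\ket y$. For $e\subseteq[n]$, let $y^e$ be $y$ with the coordinates in $e$ flipped. For $z\in\{\pm1\}^m$, let $x[z]$ be $x$ with $G_a$ flipped whenever $z_a=-1$. The codewords $\ket{x[z]}$ span $m$ logical qubits.

The recovery channel $\cR$ first measures $W_i$ for every $i$ outside the sets $G_a$, and the parities $W_iW_j$ inside each $G_a$. It then flips a smallest set $e$ that restores the code. Finally, it completely dephases every logical qubit $a$ with $e\cap G_a\ne\emptyset$. The parities can be computed in place with CNOT gates, so no ancilla is needed. Distinct sets of size at most $k$ have distinct syndromes, because $|G_a|>2k$. Thus, for codewords $y,y'$ and $|e|,|e'|\le k$,
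\begin{equation}\label{eq:rec}
\cR\big(\ketbra{y^e}{y'^{\,e'}}\big)=\one[e=e']\;\one\big[y|_e=y'|_e\big]\;\ketbra y{y'}.
\end{equation}
For arbitrary strings $y,y'$, define
\[
\kappa_\alpha(y,y')=\sum_{e\subseteq S_\alpha:\ y|_e=y'|_e}\bra{y^e}L_\alpha\ket y\,\overline{\bra{y'^{\,e}}L_\alpha\ket{y'}}
-\tfrac12\norm{L_\alpha\ket y}^2-\tfrac12\norm{L_\alpha\ket{y'}}^2 .
\]

\begin{lemma}[The corrected dynamics]\label{lem:dyn}
For codewords $y,y'$,
\[
\cR\cL(\ketbra y{y'})=\Big(-\ii\bra yH\ket y+\ii\bra{y'}H\ket{y'}+\sum_\alpha\kappa_\alpha(y,y')\Big)\ketbra y{y'}.
\]
Moreover:
\begin{enumerate}
\item[(a)] $\kappa_\alpha(y,y')$ depends only on the restrictions of $y,y'$ to $S_\alpha$, and it vanishes if they agree.
\item[(b)] $\kappa_\alpha(y',y)=\overline{\kappa_\alpha(y,y')}$ and $\re\kappa_\alpha\le0$.
\item[(c)] $|\kappa_\alpha|\le2r_\alpha$.
\item[(d)] $\kappa_\alpha$ is real if $L_\alpha$ is a multiple of a Pauli string or a traceless single-qubit operator.
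\item[(e)] For $t\ge0$, entrywise multiplication by $e^{t\overline{\kappa_\alpha}}$ is a channel acting on $S_\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of $H$, $L_\alpha$ and $L_\alpha^\dagger L_\alpha$ maps $\ket y$ to a combination of states $\ket{y^e}$ with $|e|\le k$. The formula therefore follows from \eqref{eq:rec}. Item (a) and the symmetry in (b) are immediate. By Cauchy--Schwarz, the sum over $e$ has modulus at most $\norm{L_\alpha\ket y}\,\norm{L_\alpha\ket{y'}}$. This gives the rest of (b), and (c).

For a Pauli string only one set $e$ contributes. If $y|_e=y'|_e$, the two amplitudes agree up to sign, so their product is real. For a traceless operator on qubit $i$, we may assume $y_i\ne y_i'$. Then only $e=\emptyset$ contributes, and the two amplitudes are negatives of each other. This proves (d).

The sum over $e$ is a positive semidefinite kernel in $(y,y')$. By the Schur product theorem, the entrywise exponential $e^{t\kappa_\alpha}$ is positive semidefinite. It has unit diagonal by (a). The same holds for its complex conjugate, which proves (e).
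\end{proof}

\paragraph{The experiment.} Given $\omega$ and a time $t$, we do the following.
\begin{enumerate}
\item Prepare $2^{-m/2}\sum_z\ket{x[z]}$, which is a product of cat states and single-qubit states.
\item Evolve for total time $t$, applying $\cR$ after each of $N$ equal steps.
\item Apply the diagonal unitary $\ket y\mapsto e^{\ii t\bra yH_0\ket y}\ket y$. For each known jump operator, apply the channel of Lemma~\ref{lem:dyn}(e).
\item Measure the logical Pauli $Y$ operators, $\ket{x[z]}\mapsto\ii z_a\ket{x[z]^{G_a}}$. Call the outcomes $Y_1,\dots,Y_m\in\{\pm1\}$.
\end{enumerate}
We analyze the limit $N\to\infty$, and return to finite $N$ in the proof of Theorem~\ref{thm:upper}. By Lemmas~\ref{lem:fast} and~\ref{lem:dyn}, the state before the measurement has entries $2^{-m}e^{tK(y,y')}$ between codewords, where
\begin{equation}\label{eq:K}
K(y,y')=\sum_P-\ii\, d_P\big(\chi_P(y)-\chi_P(y')\big)+\sum_\alpha\widetilde\kappa_\alpha(y,y').
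\end{equation}
Here $\chi_P(y)=\bra yP\ket y$. It equals $\prod_{i\in\supp P}y_i$ if $P$ agrees with $W$ on its support, and it is zero otherwise. For fixed $W$, the nonzero functions $\chi_P$ are orthonormal. Also, $\widetilde\kappa_\alpha=2\re\kappa_\alpha$ for known jump operators and $\widetilde\kappa_\alpha=\kappa_\alpha$ for the others.

We call the summands of \eqref{eq:K} \emph{terms}, with supports $\supp P$ and $S_\alpha$. Every term satisfies (a) and (b), and $|\widetilde\kappa_\alpha|\le4r_\alpha$. Under standard noise, every $\widetilde\kappa_\alpha$ is real.

\paragraph{Moments of the outcomes.} Let $\nu=0$ if the noise is standard and $\nu=1$ otherwise. Put $D=\norm{\Delta H}_F$ and
\[
v_a=\sum_{P:\ \supp P\cap B_a\ne\emptyset}d_P^2,\qquad w_a=\nu|B_a|\gamma^2,\qquad u_a=v_a+w_a,\qquad U^2=\sum_au_a.
\]
These numbers do not depend on the design. Since $\Delta H$ is traceless and $k$-local,
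\begin{equation}\label{eq:sums}
D^2\le\sum_av_a\le kD^2,\qquad\sum_aw_a=\nu n\gamma^2.
\end{equation}

\begin{lemma}\label{lem:phase}
Fix $W$, $G$ and $a$. Let $g(y)$ be the imaginary part of the sum of any set of terms, evaluated at $(y,y^{G_a})$. For uniform $y$ we have $\norm g_{12}\lesssim\sqrt{u_a}$. If the set contains only noise terms, then $\norm g_2\lesssim\sqrt{w_a}$.
\end{lemma}
\begin{proof}
A Hamiltonian term contributes $-2d_P\chi_P$ if $|\supp P\cap G_a|$ is odd, and zero otherwise. Together these have $2$-norm at most $2\sqrt{v_a}$.

The noise terms contribute nothing if $\nu=0$. In general, $g_\alpha(y)=\im\widetilde\kappa_\alpha(y,y^{G_a})$ changes sign under $y\mapsto y^{G_a}$, so it has mean zero. It vanishes unless $S_\alpha$ meets $B_a$, and functions $g_\alpha$ with disjoint supports are independent. By \eqref{eq:rate},
\[
\E\Big(\sum_\alpha g_\alpha\Big)^2\le16\sum_{\alpha:\,S_\alpha\cap B_a\ne\emptyset}r_\alpha\sum_{\alpha':\,S_{\alpha'}\cap S_\alpha\ne\emptyset}r_{\alpha'}\le16k|B_a|\gamma^2 .
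\]
Finally, $g$ is a sum of functions of at most $k$ bits, so Lemma~\ref{lem:bonami} applies.
\end{proof}

Write $\mu_a(t)=\E[Y_a\mid\omega]$ and $M_{ab}(t)=\E[Y_aY_b\mid\omega]$. These are random variables through $\omega$. We will use repeatedly that, for fixed $W$, $G$ and $z$, the string $x[z]$ is uniform.

\begin{lemma}[Means]\label{lem:mean}
We have $\norm{\mu_a(t)}_{12}\lesssim\min\{1,t\sqrt{u_a}\}$. There is also $\eta\in(0,1)$, depending only on $k$, such that
\[
t|B_a|\gamma\le\eta,\quad t\sqrt{v_a}\le\eta,\quad w_a\le\eta^2v_a
\qquad\Longrightarrow\qquad\E\,\mu_a(t)^2\ge12^{-k}t^2v_a.
\]
\end{lemma}
\begin{proof}
Write $K(y,y^{G_a})=-s(y)+\ii g(y)$, so that $0\le s\le4|B_a|\gamma$. With $y=x[z]$ and uniform $z$,
\[
\mu_a=\E_z\big[\ii z_ae^{tK(y,y^{G_a})}\big]=-\E_z\big[z_ae^{-ts(y)}\sin(tg(y))\big],
\]
where the second equality holds because $\mu_a$ is real. Thus $|\mu_a|\le\min\{1,t\,\E_z|g(x[z])|\}$. The first claim follows from Lemma~\ref{lem:phase} and Minkowski's inequality.

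For the second claim, split $g=g_H+g_{\mathrm{noise}}$ according to the type of term, and set
\[
\lambda_a=-\E_z[z_ag_H(x[z])]=2\sum_Pd_P\chi_P(x)\,\one\big[\,|\supp P\cap G_b|\text{ is odd exactly for }b=a\,\big].
\]
Take $P$ whose support contains some $i\in B_a$. It agrees with $W$ with probability at least $3^{-k}$. The indicator equals one if $i\in G_a$ and no other qubit of $\supp P$ lies in $\bigcup_bG_b$. Reveal the membership of these qubits one at a time. In a block of size $L\ge4k+2$, either answer has conditional probability at least $\big(\frac{L-1}2-(k-1)\big)/L\ge1/4$. So the indicator equals one with probability at least $4^{-k}$, independently of $W$. Orthogonality in $x$ now gives
\[
\norm{\lambda_a}_2\ge2\cdot12^{-k/2}\sqrt{v_a}.
\]
On the other hand, $|e^{-r}\sin\theta-\theta|\le r|\theta|+\theta^2$ for $r\ge0$. By Lemma~\ref{lem:phase} and the three hypotheses,
\[
\norm{\mu_a-t\lambda_a}_2\lesssim t|B_a|\gamma\cdot t\sqrt{u_a}+t^2u_a+t\sqrt{w_a}\lesssim\eta\,t\sqrt{v_a}.
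\]
For small enough $\eta$ the left side is at most $12^{-k/2}t\sqrt{v_a}$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Correlations]\label{lem:corr}
If $t|B_a|\gamma\le1$ for all $a$, then $\E\sum_{a,b}M_{ab}(t)^2\lesssim m+t^4U^4$.
\end{lemma}
\begin{proof}
The diagonal contributes $m$. For $a\ne b$ and $y=x[z]$,
\[
M_{ab}=-\E_z\big[z_az_be^{tK(y,y^{G_a\cup G_b})}\big].
\]
Split $K(y,y^{G_a\cup G_b})=K_a+K_b+K_{ab}$. Here $K_a$ collects the terms whose support meets $G_a$ but not $G_b$, $K_b$ is defined symmetrically, and $K_{ab}$ collects those that meet both. All other terms vanish. Each part has nonpositive real part, so dropping $K_{ab}$ changes the exponential by at most $t|K_{ab}|$.

The part $K_a$ does not depend on $z_b$, and flipping $z_a$ conjugates it. The symmetric statement holds for $K_b$. Hence the average of $z_az_be^{t(K_a+K_b)}$ over $z_a,z_b$ factorizes, and its modulus is $|\im e^{tK_a}|\,|\im e^{tK_b}|$. Therefore
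\[
|M_{ab}|\le\E_z\big[t^2|\im K_a|\,|\im K_b|+t|K_{ab}|\big].
\]
Let $v_{ab}$ be the sum of $d_P^2$, and $\gamma_{ab}$ the sum of $r_\alpha$, over supports that meet both $B_a$ and $B_b$. Then $\norm{K_{ab}}_2\le2\sqrt{v_{ab}}+4\gamma_{ab}$. Lemma~\ref{lem:phase} applies to $\im K_a$ and $\im K_b$, so Cauchy--Schwarz gives
\[
\E M_{ab}^2\lesssim t^4u_au_b+t^2v_{ab}+t^2\gamma_{ab}^2 .
\]
Now sum over $a\ne b$. We have $\sum t^2v_{ab}\le k^2t^2D^2\le k^2(1+t^4U^4)$. For each $a$ we also have $\sum_bt\gamma_{ab}\le kt|B_a|\gamma\le k$, so $\sum t^2\gamma_{ab}^2\le k^2m$.
\end{proof}

\paragraph{An estimator of the squared distance.} Fix an integer $R\ge1$ and a time $t_0>0$ with $2n\gamma t_0\le\eta m$. Define
\[
t_j=4^{-j}t_0,\qquad R_j=3^jR,\qquad q_0=2,\qquad q_j=6\quad(j\ge1).
\]
Let $J\ge0$ be the least integer with $2\Lambda t_J\le\eta$. Draw one design $\omega$. For each $0\le j\le J$, run $q_j$ independent batches of $R_j$ experiments with time $t_j$. Let $\widehat Y_a^{j,l}$ be the average of $Y_a$ over batch $l$. Set
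\begin{equation}\label{eq:Q}
Q_j=\sum_{a=1}^m\prod_{l=1}^{q_j}\widehat Y_a^{j,l},\qquad Q=\sum_{j=0}^J\frac{Q_j}{t_j^2}.
\end{equation}
This takes total evolution time $\sum_jq_jR_jt_j\le20Rt_0$.

\begin{lemma}\label{lem:Q}
There are $c_1,C_1>0$, depending only on $k$, such that
\[
\E Q\ge c_1\big(D^2-\eta^{-2}\nu n\gamma^2\big),\qquad
\norm Q_2\le C_1\Big(D^2+\nu n\gamma^2+\frac{\sqrt m}{Rt_0^2}\Big).
\]
\end{lemma}
\begin{proof}
Note that $t_j|B_a|\gamma\le\eta$ for all $j$ and $a$.

\textbf{The mean.} The batches are independent given $\omega$. Hence $\E Q=\sum_{a,j}t_j^{-2}\E\mu_a(t_j)^{q_j}$, and all summands are nonnegative. Call $a$ good if $w_a\le\eta^2v_a$. For good $a$, take the least $j$ with $t_j\sqrt{v_a}\le\eta$. It satisfies $j\le J$, since $\sqrt{v_a}\le D\le2\Lambda$.

If $j=0$, the corresponding summand is at least $12^{-k}v_a$ by Lemma~\ref{lem:mean}. If $j\ge1$, then $t_j\sqrt{v_a}>\eta/4$. Jensen's inequality and the same lemma give
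\[
t_j^{-2}\,\E\mu_a(t_j)^6\ge t_j^{-2}\big(12^{-k}t_j^2v_a\big)^3\ge12^{-3k}(\eta/4)^4v_a.
\]
By \eqref{eq:sums}, the sum of $v_a$ over good $a$ is at least $D^2-\eta^{-2}\nu n\gamma^2$. This proves the first bound.

\textbf{The second moment.} Fix $j$ and put $q=q_j$. Independence of the experiments and $|M_{ab}|\le1$ give
\[
\E[Q_j^2\mid\omega]=\sum_{a,b}\Big(\big(1-\tfrac1{R_j}\big)\mu_a\mu_b+\frac{M_{ab}}{R_j}\Big)^q
\le2^q\Big(\sum_a\mu_a^q\Big)^2+\frac{2^q}{R_j^q}\sum_{a,b}M_{ab}^2 .
\]
We have $R_j^{q/2}\ge27^jR$ for every $j\ge0$. Lemmas~\ref{lem:mean} and~\ref{lem:corr} thus imply
\[
\frac{\norm{Q_j}_2}{t_j^2}\lesssim\sum_a\frac{\min\{1,t_j^2u_a\}^{q/2}}{t_j^2}+\Big(\frac{16}{27}\Big)^j\frac{\sqrt m}{Rt_0^2}+\frac{U^2}{27^j}.
\]
The last two terms are summable over $j$. In the first, blocks with $u_a=0$ contribute nothing. Any other block contributes at most $u_a$ for $j=0$, and $u_a\min\{s_j^2,1/s_j\}$ for $j\ge1$, where $s_j=t_j^2u_a$. Since $(s_j)$ is geometric with ratio $1/16$, these contributions add up to $O(u_a)$. Minkowski's inequality and \eqref{eq:sums} finish the proof.
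\end{proof}

\paragraph{The algorithm.} Put $p=\frac14\big(\frac{c_1}{6C_1}\big)^2$. Choose $0<c\le\eta/2$ so small that $(12C_1c^2/c_1)^2\le p/4$.

\begin{algorithm}[h]
\caption{Certification of a local Hamiltonian under noise}\label{alg:main}
\begin{algorithmic}[1]
\Require $\eps,\delta,\gamma,\Lambda,k$, the target $H_0$, any known jump operators, and access to $e^{t\cL}$
\State Set $\eps_0=c\eps$ and $m=\min\big\{\lfloor n/(4k+2)\rfloor,\ 1+\lfloor(n\gamma/\eps_0)^{4/3}\rfloor\big\}$.
\State Set $t_0=\min\big\{\eta m/(2n\gamma),\ m^{1/4}/\eps_0\big\}$, where $1/0=\infty$, and $R=\lceil\sqrt m/(\eps_0t_0)^2\rceil$.
\State Generate $O(\log(1/\delta))$ independent copies of the estimator $Q$ in \eqref{eq:Q}.
\If{at least a fraction $5p/8$ of them satisfy $Q\ge c_1\eps^2/4$}
\State \Return ``FAR''
\EndIf
\State \Return ``CLOSE''
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Certification under noise]\label{thm:upper}
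Let $\eps>0$ and $0<\delta\le1/3$. Assume that the noise is standard, or that $\sqrt n\gamma\le c\eps$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs CLOSE if $\norm{H-H_0}_F\le c\eps$, and FAR if $\norm{H-H_0}_F\ge\eps$. Its total evolution time is $O(T^*\log(1/\delta))$.

For $n\ge4k+2$ it uses no ancilla qubits. The numbers of queries, gates and classical operations are polynomial in $n$, $\Lambda/\eps$, $\gamma/\eps$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
The hypothesis and the choice of $R$ give $\nu n\gamma^2\le c^2\eps^2$ and $\sqrt m/(Rt_0^2)\le c^2\eps^2$.

\textbf{The far case.} If $D\ge\eps$, Lemma~\ref{lem:Q} gives $\E Q\ge c_1D^2/2$ and $\norm Q_2\le3C_1D^2$. By Lemma~\ref{lem:pz}, $\Pr[Q\ge c_1\eps^2/4]\ge p$.

\textbf{The close case.} If $D\le c\eps$, then $\norm Q_2\le3C_1c^2\eps^2$. Markov's inequality for $Q^2$ gives
\[
\Pr[Q\ge c_1\eps^2/4]\le(12C_1c^2/c_1)^2\le p/4.
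\]

\textbf{Finitely many correction steps.} One copy of $Q$ uses $O(3^JR)=O((1+\Lambda t_0)R)$ experiments. By Lemma~\ref{lem:fast}, a polynomial number $N$ of steps per experiment changes the law of $Q$ by at most $p/4$ in total variation. The two probabilities become at least $3p/4$ and at most $p/2$. Hoeffding's inequality gives the claimed confidence.

\textbf{Complexity analysis.} Since $t_0\le m^{1/4}/\eps_0$, we have $R\le2\sqrt m/(\eps_0t_0)^2$. Hence
\[
Rt_0\le\frac{2\sqrt m}{\eps_0^2t_0}\lesssim\frac{m^{1/4}}{\eps}+\frac{n\gamma}{\sqrt m\,\eps^2}.
\]
The bound $m\le1+(n\gamma/\eps_0)^{4/3}$ makes the first term $O\big(1/\eps+(n\gamma)^{1/3}/\eps^{4/3}\big)$. The bound $m\gtrsim\min\{n,(n\gamma/\eps)^{4/3}\}$ makes the second $O\big(\sqrt n\gamma/\eps^2+(n\gamma)^{1/3}/\eps^{4/3}\big)$. So $Rt_0\lesssim T^*$.

Preparation, recovery and measurement take $O(n)$ gates each. Step 3 of the experiment consists of $O(n^k)$ commuting operations on at most $k$ qubits, after merging those with equal supports.
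\end{proof}

\section{Lower bounds}

\subsection{A second-order bound for noisy sensing}

For $h\in\mathbb R^n$ and $\gamma>0$, let
\[
\cL_h(\rho)=-\ii\Big[\sum_ih_iZ_i,\rho\Big]+\gamma\sum_i(Z_i\rho Z_i-\rho).
\]

\begin{lemma}\label{lem:lap}
Consider any algorithm that queries $\cL_h$ for total evolution time at most $T$, and let $F(h)$ be the probability of a given output. For every $h$,
\[
\Big|\sum_{i=1}^n\frac{\partial^2F}{\partial h_i^2}(h)\Big|\le B:=\min\Big\{2\sqrt{\frac{nT^3}\gamma},\ \frac{\sqrt n\,T}\gamma\Big\}.
\]
\end{lemma}
\begin{proof}
\textbf{A normal form.} Condition on the classical randomness. Across all branches, the elapsed evolution time between queries takes finitely many values. Cut every query at these values, and pad every branch to time $T$. The algorithm now uses fixed durations $\tau_1,\dots,\tau_N>0$ with sum $T$. After purification, it starts in a state $\ket\psi$, applies a unitary $V_j$ after the $j$-th query, and ends by measuring a projector $\Pi$.

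The $j$-th query is the average of conjugation by $\exp(-\ii\sum_i\theta_{ij}Z_i)$, where
\[
\theta_{ij}=\tau_jh_i+\sqrt{\gamma\tau_j}\,\xi_{ij}
\]
and the $\xi_{ij}$ are independent standard Gaussians. Indeed, both channels act qubit by qubit, fix the diagonal, and multiply $\ketbra01$ on qubit $i$ by $e^{-2\ii\tau_jh_i-2\gamma\tau_j}$.

Let $U_j$ be the product of the first $j$ random unitaries and controls, with $U_0=I$. Put $\Pi_\theta=U_N^\dagger\Pi U_N$ and $f(\theta)=\bra\psi\Pi_\theta\ket\psi\in[0,1]$. Then $F(h)=\E f(\theta)$. Since $f$ is a trigonometric polynomial, we may differentiate under the expectation.

\textbf{The first bound.} Write $\partial_{ij}=\partial/\partial\theta_{ij}$ and $Z_{ij}=U_{j-1}^\dagger Z_iU_{j-1}$. As $Z_i$ commutes with the $j$-th random unitary, $\partial_{ij}U_N=-\ii U_NZ_{ij}$. Hence
\[
\partial_{ij}f=\ii\bra\psi[Z_{ij},\Pi_\theta]\ket\psi .
\]
Grouping the second derivatives by their later time gives
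\[
\frac{\partial^2F}{\partial h_i^2}=\sum_l\tau_l\,\E\,\partial_{il}\Big(\tau_l\partial_{il}+2\sum_{j<l}\tau_j\partial_{ij}\Big)f
=\sum_l\tau_l\,\E\,\partial_{il}\Big(\ii\bra\psi[A_{il},\Pi_\theta]\ket\psi\Big),
\]
where $A_{il}=\tau_lZ_{il}+2\sum_{j<l}\tau_jZ_{ij}$. This operator is Hermitian and has norm at most $2T$. It depends only on the noise variables from steps \emph{strictly before} $l$.

Gaussian integration by parts states that $\E\,\partial_{il}\phi=(\gamma\tau_l)^{-1/2}\,\E[\xi_{il}\phi]$. Applying it and summing over $i$, we obtain
\begin{equation}\label{eq:mart}
\nabla^2F(h)=\frac{\ii}{\sqrt\gamma}\,\E\bra\psi[A,\Pi_\theta]\ket\psi,\qquad A=\sum_{i,l}\sqrt{\tau_l}\,\xi_{il}A_{il}.
\end{equation}
Expand $\E\norm{A\ket\psi}^2$ as a sum over pairs $(i,l),(i',l')$. If the pairs differ and $l\ge l'$, then $\xi_{il}$ is independent of $\xi_{i'l'}$, $A_{il}$ and $A_{i'l'}$ jointly. Thus all cross terms vanish, and
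\[
\E\norm{A\ket\psi}^2=\sum_{i,l}\tau_l\,\E\norm{A_{il}\ket\psi}^2\le4nT^3 .
\]
In the commutator we may replace $\Pi_\theta$ by $\Pi_\theta-I/2$, which has norm $1/2$. Therefore $|\bra\psi[A,\Pi_\theta]\ket\psi|\le\norm{A\ket\psi}$, and \eqref{eq:mart} gives $|\nabla^2F|\le2\sqrt{nT^3/\gamma}$.

\textbf{The second bound.} Differentiating $f$ in $h_i$ is $\sqrt{T/\gamma}$ times differentiating in $(\xi_{ij})_j$ along the unit vector $(\sqrt{\tau_j/T})_j$. The variables $g_i=\sum_j\sqrt{\tau_j/T}\,\xi_{ij}$ are independent standard Gaussians. Two integrations by parts give
\[
\nabla^2F(h)=\frac T\gamma\,\E\Big[\big(f-\tfrac12\big)\sum_i(g_i^2-1)\Big].
\]
By Cauchy--Schwarz, the modulus is at most $(T/\gamma)\sqrt{2n}/2$.
\end{proof}

\subsection{Optimality of the evolution time}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any $H_0$ and any $\Lambda\ge\norm{H_0}_F+100\eps$. Let the noise be known, and let it consist of the jump operators $\sqrt\gamma Z_1,\dots,\sqrt\gamma Z_n$ together with any others. Suppose that an algorithm distinguishes, with success probability at least $2/3$, the case $H=H_0$ from every $H=H_0+\sum_ih_iZ_i$ with $\norm{H-H_0}_F\ge\eps$ and $\norm H_F\le\Lambda$. Then its total evolution time satisfies
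\[
T\ge\max\Big\{\frac1{3\eps},\ \frac{(n\gamma)^{1/3}}{63\,\eps^{4/3}},\ \frac{\sqrt n\,\gamma}{250\,\eps^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $F(h)$ be the probability of output FAR. Note that $\norm{H-H_0}_F$ is the Euclidean norm $|h|$.

The generators for $h=0$ and $h=(\eps,0,\dots,0)$ differ by at most $2\eps$ in diamond norm. By Duhamel's formula and a hybrid argument, the two values of $F$ differ by at most $\eps T$. This gives the first bound. For the other two, assume $\gamma>0$.

Let $h=\sigma g$, where $g$ is a standard Gaussian vector and $\sigma^2=100\eps^2/n$. The Chernoff bound for a chi-squared variable gives $\Pr[|h|<\eps]\le(e/100)^{n/2}\le0.165$. Markov's inequality gives $\Pr[|h|>100\eps]\le0.01$. Therefore
\begin{equation}\label{eq:gap}
\E F(h)-F(0)\ge\tfrac23\cdot0.825-\tfrac13>\tfrac15 .
\end{equation}

If the generator is exactly $\cL_h$, the heat equation and Lemma~\ref{lem:lap} yield
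\begin{equation}\label{eq:heat}
\E F(h)-F(0)=\frac12\int_0^{\sigma^2}\E\,\nabla^2F(\sqrt s\,g)\,ds\le\frac{\sigma^2B}2 .
\end{equation}
In general the generator is $\cL_h+\cL'$ for a known Lindbladian $\cL'$. Replace each query of duration $t$ by $(e^{t\cL'/r}e^{t\cL_h/r})^r$. The resulting algorithm queries only $\cL_h$ and has the same evolution time. Its output probability converges to $F(h)$ for each $h$ as $r\to\infty$. By dominated convergence, the upper bound in \eqref{eq:heat} still holds.

Together with \eqref{eq:gap}, this gives $B\ge n/(250\eps^2)$. Hence $T^{3/2}\ge\sqrt{n\gamma}/(500\eps^2)$ and $T\ge\sqrt n\gamma/(250\eps^2)$. Finally, $500^{2/3}<63$.
\end{proof}

The next observation shows that Theorem~\ref{thm:upper} covers arbitrary unknown noise in the whole range where certification is possible, up to a constant factor in $\eps$.

\begin{proposition}\label{prop:gauge}
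If arbitrary unknown jump operators satisfying \eqref{eq:rate} are allowed and $\eps\le\sqrt n\gamma/2$, no algorithm distinguishes $H=H_0$ from $\norm{H-H_0}_F=\eps$.
\end{proposition}
\begin{proof}
Choose $\theta$ with $\sqrt n\gamma\sin\theta\cos\theta=\eps$. The jump operators $\sqrt\gamma\,e^{-\ii\theta Z_i}$ give
\[
\cD(\rho)=-\ii\Big[\frac{\eps}{\sqrt n}\sum_iZ_i,\rho\Big]+\gamma\sin^2\theta\sum_i(Z_i\rho Z_i-\rho).
\]
So $H_0$ with this noise has the same generator as $H_0+\frac\eps{\sqrt n}\sum_iZ_i$ with dephasing noise.
\end{proof}

\section{Certifying many-body terms at the Heisenberg limit}

We use the Knill--Laflamme theorem \cite{KL97} in the following form. Let $\Pi$ project onto a code, and let $\mathcal E$ be a linear space of operators containing $I$. Suppose that $\Pi E'^\dagger E\Pi=\beta(E,E')\Pi$, with scalar $\beta(E,E')$, for all $E,E'\in\mathcal E$. Then there is a channel $\cR$ into the code with $\cR(E\rho E'^\dagger)=\beta(E,E')\rho$ for all operators $\rho$ on the code. One of its Kraus operators is $\Pi$, and the others vanish on the code.

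\begin{theorem}\label{thm:many}
Let $2\ell<k$, and suppose that every $L_\alpha$ acts on at most $\ell$ qubits. There are $c'>0$, depending only on $k$, and an algorithm that decides with success probability at least $1-\delta$ whether $\norm{\Delta H^{>2\ell}}_F\le c'\eps$ or $\norm{\Delta H^{>2\ell}}_F\ge\eps$. It uses $2\ell+1$ ancilla qubits for the encoding and total evolution time $O(\log(1/\delta)/\eps)$. It needs no knowledge of the jump operators beyond $\ell$ and $\gamma$.
\end{theorem}
\begin{proof}
\textbf{The code.} Put $r=2\ell+1$. Draw $W$ and $x$ as before. Independently assign each qubit to one of $G_1,\dots,G_r$ or to none of them, with probability $1/(r+1)$ for each option. Define $x[z]$ for $z\in\{\pm1\}^r$ as before, and set
\[
\ket{\psi_\pm}=2^{-(r-1)/2}\sum_{z:\ z_1\cdots z_r=\pm1}\ket{x[z]}\otimes\ket z,
\]
where the second register is the ancilla. Any operator $A=\sum_Pa_PP$ on the device satisfies $\bra{\psi_+}A\ket{\psi_-}=0$ and
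\begin{equation}\label{eq:freq}
\varphi(A):=\bra{\psi_+}A\ket{\psi_+}-\bra{\psi_-}A\ket{\psi_-}
=2\sum_Pa_P\chi_P(x)\,\one\big[\,|\supp P\cap G_a|\text{ is odd for all }a\,\big].
\end{equation}
In particular, $\varphi$ vanishes on $2\ell$-local operators. So the Knill--Laflamme condition holds with $\mathcal E$ the space of $\ell$-local operators.

Both $L_\alpha$ and $L_\alpha^\dagger L_\alpha$ lie in $\mathcal E$. Hence $\cR\cD(\rho)=0$ for $\rho$ on the code. The form of the Kraus operators gives $\cR([H,\rho])=[\Pi H\Pi,\rho]$. By Lemma~\ref{lem:fast}, frequent correction implements the noiseless evolution under $\Pi H\Pi$ to any accuracy, with no extra evolution time.

\textbf{The test.} Prepare $(\ket{\psi_+}+\ket{\psi_-})/\sqrt2$, evolve for time $t$, and undo the known relative phase $t\varphi(H_0)$. The probability of finding the orthogonal code state is $\sin^2(t\varphi/2)$, where $\varphi=\varphi(\Delta H)$.

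Let $D'=\norm{\Delta H^{>2\ell}}_F$. A string of weight between $r$ and $k$ survives in \eqref{eq:freq} with probability at least $(3r+3)^{-k}$. Indeed, it suffices that it agrees with $W$, that $r$ chosen qubits of its support go to $G_1,\dots,G_r$, and that the others go to none. Orthogonality in $x$ and Lemma~\ref{lem:bonami} give
\[
4(3r+3)^{-k}D'^2\le\E\varphi^2\le4D'^2,\qquad\E\varphi^4\le16\cdot9^kD'^4 .
\]
By Lemma~\ref{lem:pz} applied to $\varphi^2$, there are $c_2,p_2>0$, depending only on $k$, with $\Pr[|\varphi|\ge c_2D']\ge p_2$. As in \cite{BCE26}, we use a random time, taking $t$ uniform in $[0,2/(c_2\eps)]$.

\textbf{The far case.} If $|\varphi|\ge c_2\eps$, then $\E_t\cos(t\varphi)\le1/2$, so $\E_t\sin^2(t\varphi/2)\ge1/4$. Thus, when $D'\ge\eps$, the orthogonal outcome has probability at least $p_2/4$.

\textbf{The close case.} If $D'\le c'\eps$, that probability is at most $\E[t^2\varphi^2]/4\le4c'^2/c_2^2$. This is at most $p_2/8$ for small enough $c'$. With sufficiently accurate correction, $O(\log(1/\delta))$ independent repetitions separate the two cases.
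\end{proof}

The threshold $2\ell$ cannot be lowered. A Pauli string of weight $2\ell$ is a product of two strings of weight $\ell$. If these are jump operators, the product lies in the Lindblad span. The quantum Fisher information about its coefficient then grows only linearly in time for every adaptive strategy \cite{DCS17,ZZPJ18}, which rules out Heisenberg scaling.

\end{document}
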